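# ON THE NUMBER OF CUTS NEEDED BY OUTER APPROXIMATION METHODS UNDER A REVERSE CONVEX CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An outer approximation method minimizes a concave function over a polyhedron containing the feasible set, and adds valid linear inequalities (cuts) until the relaxed minimum equals the true one. If the feasible set is given by $m$ linear inequalities, $m$ cuts always suffice (Tuy [13, Theorem 6.1]). We determine what becomes of this bound when one reverse convex constraint is added, that is, for the problem

(P) Minimize $f(x)$, subject to $x\in D=C\setminus G$.

Here $f:R^n\to R$ is concave, $C$ is a polytope given by at most $m$ inequalities, $G$ is a bounded open convex set, and $D\ne\emptyset$.

Two treatments of such a constraint appear in [13]. Remark 3.3 there keeps the relaxed problems polyhedral by means of convexity cuts. Section 7 instead retains $G$ in every relaxed problem, and then at most $m$ cuts are made. Convexity cuts may fail to converge [7]. However, $\mathrm{co}\,D$ is a polytope [9], [13], so finitely many well chosen linear cuts always solve (P). How many does the *best possible* choice need?

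The answer depends sharply on the objective. Put $r=\lfloor n/2\rfloor$, group the first $2r$ variables into pairs $x_1,\dots,x_r\in R^2$, and let

$$f_p(x)=-\sum_{i=1}^r\|x_i\|^p\qquad(p\ge1),$$

with the Euclidean norm. For fixed $n\ge4$ and fixed $p$, we prove that the worst-case number of linear cuts, in the original variables, needed to solve (P) exactly is

$$\Theta(m^{r})\quad\text{if } p>1,\qquad\qquad \Theta(m^{r^2})\quad\text{if } p=1. \tag{1}$$

The bound $O(m^r)$ holds for all concave polynomials of bounded degree, uniformly in their coefficients, and no concave objective needs more than $O(m^{r^2})$ cuts. The order $m^{r^2}$ is also attained when $G$ is a Euclidean ball, with a piecewise affine objective depending on the instance. As a by-product, a union of $m$ balls in $R^3$ can have a medial axis with $\Omega(m^4)$ vertices.

The closest published lower bounds we know concern the facets of $\mathrm{co}\,D$. Angulo, Ahmed, Dey and Kaibel [4] obtain $2^n$ facets by deleting a vertex from a polytope with $n^2+1$ facets. Conforti, Di Summa and Faenza [6] obtain $n^{\Omega(n)}$ facets by removing a slab from a polytope with $O(n^2)$ facets. In terms of $m$, the exponents in these bounds are at most linear in $n$. Moreover, a facet count does not settle the question for a prescribed objective: by our upper bound, a polynomial objective of bounded degree needs no more than a constant number of cuts per *vertex* of $\mathrm{co}\,D$.

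Several ideas are borrowed. For quadratic $f$, the upper bound is essentially a consequence of the theorem of Bern, Eppstein and Gilbert [5] that a finite set has a superset with a Delaunay triangulation of linear size. For general $f$ we use the quasi-distance of a convex function, familiar from the theory of the Monge–Ampère equation [1], and a farthest-point ordering as in [8]. The counting in Section 4 is Jeroslow's parity argument [10]. The polyhedron of Lemma 6.1 is an unbounded variant of the deformed products of Amenta and Ziegler [3].

Section 2 defines the quantity to be estimated. Section 3 proves the upper bound and Section 4 shows that it is attained. Section 5 treats $p=1$, and Section 6 the case of a ball.

## 2. THE NUMBER OF CUTS

Let $\gamma=\min\{f(x):x\in D\}$. Denote by $\chi(f,D)$ the least number of linear inequalities defining a polyhedron $S$ such that

$$D\subset S,\qquad f(x)\ge\gamma\quad(x\in S). \tag{2}$$

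This number measures the best performance of the general scheme [13, Algorithm 1]. That scheme stops when the relaxed minimum equals $\gamma$, so its last polyhedron satisfies (2). If the initial polytope has $m_1$ inequalities, at least $\chi(f,D)-m_1$ cuts are present at the end, whatever rules are used for generating or dropping them. Conversely, fix a smallest system satisfying (2). A relaxed solution with value below $\gamma$ violates one of its inequalities, which can be taken as the next cut. The scheme then stops after at most $\chi(f,D)$ cuts.

Throughout, $n\ge2$, and constants in asymptotic notation may depend on $n$.

**LEMMA 2.1.** *The polytope $\mathrm{co}\,D$ has $O(m^r)$ vertices, and $\chi(f,D)=O(m^{r^2})$ for every concave $f$.*

*Proof.* By [13, Lemma 7.1], each vertex of $\mathrm{co}\,D$ is an endpoint of $\mathrm{co}(E\setminus G)$ for an edge $E$ of $C$ (unless $C$ is a point). By the Upper Bound Theorem [11], a polytope in $R^n$ with $k$ facets, or with $k$ vertices, has $O(k^r)$ faces. Apply this first to $C$ and then to $\mathrm{co}\,D$, and note that $S=\mathrm{co}\,D$ satisfies (2). □

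**Remark 2.1.** For lower bounds it is enough to treat $n=2r$. Indeed, replace $C,G$ by $C\times[0,1]$, $G\times(-1,2)$, and let $f$ ignore the new variable. Setting that variable to zero in a system satisfying (2) gives such a system for the original problem.

## 3. AN UPPER BOUND FOR POLYNOMIAL AND RELATED OBJECTIVES

For a differentiable concave function $f$, put

$$b_x(h)=f(x)+\langle\nabla f(x),h\rangle-f(x+h).$$

The function $b_x$ is convex and nonnegative, and $b_x(0)=0$. We assume that there are constants $A\ge1$ and $1<\alpha\le\beta$ such that

$$b_x(th)\le A\max\{|t|^\alpha,|t|^\beta\}\,b_x(h)\qquad(x,h\in R^n,\ t\in R). \tag{3}$$

**THEOREM 3.1.** *Let $f$ satisfy (3). For every set $W\subset R^n$ of $N\ge1$ points and every compact set $\Delta$, there are at most $c(n,A,\alpha,\beta)\,N$ affine functions $\ell_j$ such that*

$$\ell_j\ge f\ \text{ on } W\ \text{ for all } j,\qquad \min_j\ell_j\le f\ \text{ on }\Delta .$$

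Suppose first that $b_x(h)=0$ for some $x$ and some $h\ne0$. By (3), $b_x$ vanishes on the line $Rh$. Hence it is constant on every parallel line [12, Section 8]. Up to an affine summand, $f$ is then a function of $n-1$ variables satisfying (3). Projecting $W$ and $\Delta$ along $h$, we conclude by induction on $n$, the case $n=0$ being trivial.

We may therefore assume, until the theorem is proved, that $b_x(h)>0$ for $h\neq0$. The sets $\{b_x\le t\}$, $t>0$, are then convex bodies. Define the symmetric function

$$\rho(x,y)=b_x(y-x)+b_y(x-y)=\langle\nabla f(x)-\nabla f(y),\,y-x\rangle .$$

Constants in the next two lemmas depend only on $n,A,\alpha,\beta$.

**LEMMA 3.1.** *With $\kappa=2\cdot3^\beta A$:*

(a) $b_x(y-x)\le\rho(x,y)\le\kappa\, b_x(y-x)$;

(b) $\rho(x,z)\le\kappa\max\{\rho(x,y),\rho(y,z)\}$;

(c) *for $t,\eta>0$, a subset of $\{x:\rho(w,x)\le t\}$ with mutual $\rho$-distances at least $\eta t$ has at most $c(\eta)$ elements.*

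*Proof.* (a) The left inequality is clear. By convexity and (3),

$$\rho(x,x+h)=\langle\nabla b_x(h),h\rangle\le b_x(2h)\le2^\beta A\,b_x(h).$$

(b) Write $b=b_y$, $x=y+h$, $z=y+k$. Then

$$\rho(x,z)=\langle\nabla b(k)-\nabla b(h),k-h\rangle\le b(2k-h)+b(2h-k).$$

Since $2k-h$ is a convex combination of $3k$ and $-3h$, the first term is at most $3^\beta A\max\{b(h),b(k)\}$. The same bound holds for the second.

(c) Let $T=\{b_w\le t\}$ and let $x$ belong to the subset, so that $x-w\in T$. For $h\in T$ we have $x+h-w\in2T$, whence $\rho(w,x+h)\le\kappa^2t$. By (a) and (b), $b_x(h)\le\kappa^3t$. Consequently

$$\rho(x,x+\lambda h)\le A\kappa^4\lambda^\alpha t\qquad(0<\lambda\le1).$$

Fix such a $\lambda$ with $A\kappa^5\lambda^\alpha<\eta$. By (b), the sets $x+\lambda T$ are disjoint. They lie in $w+2T$, so there are at most $(2/\lambda)^n$ of them. □

The next lemma covers a shell between two level sets with $2n$ affine functions, however different the sizes and shapes of the two level sets may be.

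**LEMMA 3.2.** *There is a constant $K\ge1$ with the following property. For any $w\in R^n$, $a\ge0$ and $c>0$ there are $2n$ affine functions $\lambda$ such that, with $b=b_w$:*

(a) *each $\lambda$ satisfies $\lambda(h)\le b(h)$ whenever $b(h)\le a$ or $b(h)\ge c$;*

(b) *if $h\ne0$ and $Ka\le b(h)\le c/K$, some $\lambda$ satisfies $\lambda(h)>b(h)$.*

*Proof.* Let $T_t=\{b\le t\}$. By (3) and convexity, $-T_t\subset AT_t$. John's theorem, applied to $\mathrm{co}(T_t\cup-T_t)$, gives an ellipsoid $E_t$ centred at $0$ with

$$E_t\subset T_t\subset\Lambda E_t,\qquad\Lambda=A\sqrt n .$$

Choose linear coordinates in which $E_c$ is the unit ball and $E_a$ has semi-axes $\sigma_1,\dots,\sigma_n$ along the coordinate axes. If $a=0$, all $\sigma_i$ are zero. Take

$$\lambda_i^\pm(h)=\frac c\Lambda\,(\pm h_i-\Lambda\sigma_i)\qquad(i=1,\dots,n).$$

These functions are nonpositive on $T_a$. If $b(h)\ge c$, write $h=\theta k$ with $\theta\ge1$ and $b(k)=c$. Then $\|k\|\le\Lambda$, so $b(h)\ge\theta c\ge c\|h\|/\Lambda$. This proves (a).

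For (b), put $t=b(h)>0$. Write $h=h'+h''$, where $h'$ consists of the coordinates with $|h_i|\le2\Lambda\sigma_i$ and $h''$ of the others. Since $2h'\in4\Lambda\sqrt n\,E_a$, for large $K$ we have

$$b(2h')\le A(4\Lambda\sqrt n)^\beta a\le t.$$

Convexity now gives $b(2h'')\ge t$. On the unit ball, $b(k)\le Ac\|k\|^\alpha$ by (3). As $t\le Ac$, it follows that $\|2h''\|\ge(t/(Ac))^{1/\alpha}$. Take a coordinate $i$ of $h''$ of largest modulus, with the appropriate sign. Then

$$\lambda_i^\pm(h)\ge\frac{c|h_i|}{2\Lambda}\ge\frac{c}{4\Lambda\sqrt n}\Big(\frac t{Ac}\Big)^{1/\alpha}\ge\frac{K^{1-1/\alpha}}{4\Lambda\sqrt n\,A^{1/\alpha}}\;t .$$

Since $\alpha>1$, this exceeds $t$ when $K$ is large. □

*Proof of Theorem 3.1.* Enlarge $\Delta$ to an $n$-simplex. Call an affine function $\ell$ *admissible* if $\ell\ge f$ on $W$, and say that it *covers* $x$ if $\ell(x)<f(x)$. By continuity, it suffices to cover $\Delta\setminus W$ with $O(N)$ admissible functions. To a point $y$ and an affine function $\lambda$ we associate

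$$\ell(x)=f(y)+\langle\nabla f(y),x-y\rangle-\lambda(x-y), \tag{4}$$

so that $\ell(x)-f(x)=b_y(x-y)-\lambda(x-y)$. Put $\varepsilon=1/(K\kappa^5)$. Distances and diameters below refer to $\rho$.

*First family.* Order $W$ as $w_1,\dots,w_N$ so that each $w_l$, $l\ge2$, is farthest from $\{w_1,\dots,w_{l-1}\}$. Let $t_l$ be this distance and $t_1=\infty$. The $t_l$ are nonincreasing. For $l\ge2$ put

$$Z_l=\{x:\ \rho(w_l,x)\le\kappa t_l/\varepsilon^2,\ \ \rho(x,W)\ge\varepsilon t_l\}.$$

Take a maximal subset of $Z_l$ with mutual distances at least $\varepsilon t_l/\kappa$. By Lemma 3.1(c) it has $O(1)$ elements. For each element $y$, use (4) with the constant $\lambda=\varepsilon t_l/\kappa$. By Lemma 3.1(a) and maximality, these functions are admissible and cover $Z_l$.

*Second family.* Call a nonempty set $V\subset W$ a *cluster* if $V=W$ or $\mathrm{diam}\,V<\rho(V,W\setminus V)$. Two clusters $V,V'$ are nested or disjoint. Otherwise points $u\in V\cap V'$, $v\in V\setminus V'$, $v'\in V'\setminus V$ would give $\rho(u,v)<\rho(u,v')<\rho(u,v)$. Hence there are fewer than $2N$ clusters.

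For each cluster fix $w_V\in V$, and apply Lemma 3.2 at $w_V$ with

$$a_V=\mathrm{diam}\,V,\qquad c_V=\rho(V,W\setminus V)/\kappa .$$

For $V=W$ take instead $c_V=K\max_{x\in\Delta}b_{w_V}(x-w_V)$. By Lemmas 3.1(a) and 3.2(a), the $2n$ resulting functions (4) are admissible.

The two families have $O(N)$ members. Let $x\in\Delta\setminus W$ and $s=\rho(x,W)$. Every point of $W$ lies within $\varepsilon s$ of the set $W'=\{w_l:t_l>\varepsilon s\}$. Hence some $w\in W'$ has $\rho(x,w)\le\kappa s$.

Suppose that another point $w'\in W'$ has $\rho(w,w')\le s/\varepsilon$. Let $w_l$ be the later of $w,w'$. Then $\varepsilon s<t_l\le s/\varepsilon$ and $\rho(x,w_l)\le\kappa s/\varepsilon$. Thus $x\in Z_l$, and the first family covers $x$.

Otherwise put $V=\{v\in W:\rho(w,v)\le\varepsilon s\}$, so that $\mathrm{diam}\,V\le\kappa\varepsilon s$. Any $v'\in W\setminus V$ lies within $\varepsilon s$ of some $w'\in W'\setminus\{w\}$. For $v\in V$ we get

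$$s/\varepsilon<\rho(w,w')\le\kappa^2\max\{\varepsilon s,\rho(v,v')\},$$

and therefore $\rho(v,v')>s/(\kappa^2\varepsilon)$. So $V$ is a cluster. Since $s\le\rho(w_V,x)\le\kappa^2s$,

$$Ka_V\le s/\kappa\le b_{w_V}(x-w_V)\le\kappa^2s .$$

If $V\ne W$, then $\kappa^2s\le c_V/K$. If $V=W$, then $b_{w_V}(x-w_V)\le c_V/K$ by definition. In both cases the second family covers $x$, by Lemma 3.2(b). □

**THEOREM 3.2.** *Let $f$ be a concave polynomial of degree at most $d$, or let $f=f_p$ with $p>1$. If $\mathrm{co}\,D$ has $N$ vertices, then $\chi(f,D)\le cN$, where $c$ depends only on $n$ and $d$, respectively on $n$ and $p$. In particular, $\chi(f,D)=O(m^r)$.*

*Proof.* We first verify (3). Let $f$ be a polynomial, and assume $d\ge2$. Then $\varphi(t)=b_x(th)$ has degree at most $d$, has no constant or linear term, and satisfies $0\le\varphi\le\varphi(1)$ on $[0,1]$. By equivalence of norms, the moduli of its coefficients sum to at most $A(d)\varphi(1)$. This gives (3) with $\alpha=2$, $\beta=d$.

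For the function $-\|x\|^p$, Taylor's formula gives, up to factors depending only on $p$,

$$b_x(h)\asymp\|h\|^2\int_0^1(1-\theta)\|x+\theta h\|^{p-2}d\theta\asymp\|h\|^2(\|x\|+\|h\|)^{p-2}.$$

To see the second relation, normalize $\|x\|+\|h\|=1$. If $\|h\|\le1/3$, then $1/3\le\|x+\theta h\|\le1$. Otherwise $|\theta-\theta_0|/3\le\|x+\theta h\|\le1$, where $\theta_0\in[0,1]$ minimizes this norm, and we use $p-2>-1$. So (3) holds with $\{\alpha,\beta\}=\{2,p\}$. Summing over the pairs of variables gives (3) for $f_p$.

Now apply Theorem 3.1 to the vertex set $W$ of $\mathrm{co}\,D$ and a simplex $\Delta\supset D$. The polytope $S=\{x\in\Delta:\ell_j(x)\ge\gamma\text{ for all }j\}$ contains $W$, hence $D$, and $f\ge\gamma$ on $S$. □

**Remark 3.1.** These cuts are built from the vertices of $\mathrm{co}\,D$. The theorem shows that a short run exists. It does not give a method faster than inspecting those vertices.

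## 4. SHARPNESS OF THE UPPER BOUND

Let $q\ge2$. Take $2q$ points of the unit circle in the open positive quadrant, and move them radially, alternately to distance $1+\eta$ and $1-\eta$ from the origin. For small $\eta\in(0,1)$ they remain the vertices of a convex polygon $B$, in the same order. Each edge of $B$ joins an *outer* vertex to an *inner* vertex.

**THEOREM 4.1.** *For $n=2r$ and $q\ge2$ there is a set $D=C\setminus G$ with $m=2rq$ such that $\chi(f_p,D)\ge q^r$ for all $p\ge1$.*

*Proof.* Let $C=B^r$. The minimizers of $f_p$ over $C$ are the $q^r$ vertices all of whose components are outer. Call this set $V$. Let $G$ be a bounded open convex neighbourhood of $\mathrm{co}\,V$ containing no other vertex of $C$. Then $f_p<\gamma$ on $V$, so a system satisfying (2) must exclude every $v\in V$.

Suppose that an affine function $h$ has $h\le0$ on $D$ and $h(v)>0$. All neighbours of $v$ in $C$ belong to $D$. Hence $v$ is the unique maximizer of $h$ over $C$. Thus each inequality excludes at most one point of $V$. □

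With Theorem 3.2 and Remark 2.1, this proves the first half of (1). Since $f_2$ is quadratic, the worst case for polynomials of degree at most $d$ is also $\Theta(m^r)$, for each fixed $d\ge2$.

## 5. CASE OF A SUM OF NORMS

**THEOREM 5.1.** *For $n=2r\ge4$ and $q\ge2$ there is a set $D=C\setminus G$ with $m=r(3q+1)+1$ such that*

$$\chi(f_1,D)\ge(q^r-1)^r .$$

*Proof.* Write $F(x)=-f_1(x)=\sum_i\|x_i\|$. We place $2q^r$ feasible points near the unit circle of each coordinate plane, while keeping the maximum of $F$ over $D$ close to $1$.

*The polytope.* Write $B=\{y:\lambda_l(y)\le0,\ l=1,\dots,2q\}$ with $\lambda_l$ affine, and put

$$B(\tau)=\{y:\lambda_l(y)\le\tau,\ l=1,\dots,2q\}.$$

There is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, $B(\tau)$ is a $2q$-gon in the open positive quadrant and in the disc $\|y\|<2$, with vertices alternately strictly inside and strictly outside the unit circle. Each of its edges meets that circle exactly once.

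The unbounded polygon

$$\Pi=\mathrm{co}\{(l,1/l):l=1,\dots,q\}+R_+^2$$

has $q$ vertices and $q+1$ edges. Choose linear forms $g_1,\dots,g_r$ on $R^2$ with small, positive, generic coefficients. Then, for each $i$, the $q^{r-1}$ numbers

$$\tau=\sum_{j\ne i}g_j(\pi_j)\qquad(\pi_j\text{ a vertex of }\Pi) \tag{5}$$

are distinct and lie in $(0,\tau_0)$. For $\delta>0$ define $C$ by

$$x_i\in\delta\Pi,\qquad\lambda_l(x_i)\le\delta^{-1}\sum_{j\ne i}g_j(x_j)\qquad(1\le i\le r,\ 1\le l\le2q), \tag{6}$$

together with the condition that the sum of all $2r$ coordinates be at most $3$. This is a polytope given by $r(3q+1)+1$ inequalities.

Fix $i$ and vertices $\pi_j$, $j\ne i$. The equations $x_j=\delta\pi_j$ ($j\ne i$) define a face of $C$, on which $x_i\in B(\tau)$ with $\tau$ as in (5). For small $\delta$ there is no further restriction on $x_i$. Indeed, $B(\tau)\subset\delta\Pi$, and the coordinate sum is at most $2\sqrt2+O(\delta)$. Also, for an index other than $i$, the right side of the second condition in (6) is at least $\delta^{-1}g_i(x_i)$, which tends to infinity uniformly on $B(\tau)$.

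So this face is a copy of $B(\tau)$. On each of its edges mark the point with $\|x_i\|=1$. Let $Y_i$ be the set of $i$-th components of the marked points, over all choices of the $\pi_j$. Different values of $\tau$ give different points, because $\tau=\max_l\lambda_l$ on the boundary of $B(\tau)$. Hence $|Y_i|=2q^r$, and $Y_i$ does not depend on $\delta$.

*The set $G$.* Let $M$ be $r$ times the largest norm of a vertex of $\Pi$, and let

$$X=\{x\in C:F(x)\ge1+2M\delta\}.$$

Let $w$ be a marked point and $E$ its edge. Since $E$ is a face of $C$, we have $E\cap\mathrm{co}\,X=\mathrm{co}(E\cap X)$. Points of $E\cap X$ have $\|x_i\|>1$, so they lie strictly on one side of $w$. Thus $w$ is outside the compact set $\mathrm{co}\,X$.

Take for $G$ a bounded open convex neighbourhood of $\mathrm{co}\,X$ containing no marked point. Then all marked points belong to $D$, and $F<1+2M\delta$ on $D$.

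*Counting the cuts.* Let $Y_i'$ be $Y_i$ without its first and last points along the quarter circle. For $y=(y_1,\dots,y_r)\in Y_1'\times\dots\times Y_r'$, consider the test point

$$x(y)=\frac{1+3M\delta}{r}\,y .$$

Since $F(x(y))=1+3M\delta$, a system satisfying (2) must exclude all $(2q^r-2)^r$ test points.

We claim that, for small $\delta$, no inequality valid on $D$ excludes three test points whose $i$-th components are pairwise distinct for some $i$. If the claim fails, it fails for a fixed triple along a sequence $\delta\to0$. Normalize the inequalities and pass to a limit $h\le0$, where $h$ is a nonzero affine function.

Let $\iota_j$ embed $R^2$ as the $j$-th coordinate plane. The marked points give $h\le0$ on every $\iota_j(Y_j)$. For each $y$ in the triple,

$$0\le h(y/r)=\frac1r\sum_jh(\iota_j(y_j)),$$

so $h(\iota_j(y_j))=0$ for all $j$. In the $i$-th plane, $h$ vanishes at three points of a circle, hence identically. In particular $h(0)=0$, and $h$ is linear.

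In any other plane, $y_j$ is a strictly positive combination of the first and last points of $Y_j$. Since $h\le0$ at both, $h$ vanishes at both, and so on that plane. Hence $h=0$, a contradiction.

By the claim, one valid inequality excludes at most $2^r$ test points. At least $(q^r-1)^r$ inequalities are therefore needed. □

With Lemma 2.1 and Remark 2.1, this completes the proof of (1).

**Remark 5.1.** The theorem is explicit in the dimension. For $q=2$ there are only $7r+1$ linear constraints. Algorithm 4 of [13] then makes at most $7r+1$ cuts, whereas a polyhedral relaxation needs $(2^r-1)^r=2^{n^2/4-o(1)}$ inequalities to reach the optimal value.

**Remark 5.2.** The counting uses only that each test point has objective value below $\gamma$. For a fixed instance this remains true for $f_p$ with $p$ close to $1$. It is also true for the polynomial $-\sum_y\langle y,x\rangle^{2k}$, summed over the test tuples, when $k$ is large: indeed $|\langle y,x\rangle|<1+2M\delta$ on $D$, while $\langle y,x(y)\rangle=1+3M\delta$. So for $n\ge4$ the constant in Theorem 3.2 must depend on $p$ and on $d$.

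## 6. CASE WHERE THE EXCLUDED SET IS A BALL

In Section 5 the objective was fixed and $G$ was adapted to $C$. We now fix the shape of $G$ and adapt the objective.

**THEOREM 6.1.** *Let $n\ge4$ and $q\ge2$. There are a polytope $C$, an open Euclidean ball $G$ and a piecewise affine concave function $f$ such that $\mathrm{co}\,D$ is $n$-dimensional, has at least $(q^r-1)^r$ facets, and*

$$\chi(f,D)\ge(q^r-1)^r .$$

*Here $m=r^2(3q+1)+2r+2$ for even $n$, and two more inequalities are used for odd $n$.*

We need two lemmas. Put $R_0=0$ and, for $j=1,\dots,r$,

$$\mu_j=2R_{j-1}+1,\qquad\Gamma_j=4\mu_j\{0,1,\dots,q-1\},\qquad R_j=4(q-1)\mu_j+R_{j-1}.$$

Let $T\subset[0,R_r]$ be the set of the $q^r$ distinct sums $t=a_1+\dots+a_r$ with $a_j\in\Gamma_j$. For such a sum write $t_j=a_1+\dots+a_j$, $t_0=0$, and

$$\pi(t)=(t_1,t_1^2,\dots,t_r,t_r^2).$$

The *gaps of level $j$* are the $q+1$ components of

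$$(-R_j-1,\,2R_j+1)\setminus\bigcup_{a\in\Gamma_j}[a,a+R_{j-1}].$$

In the variables $(\xi_1,\eta_1,\dots,\xi_r,\eta_r)$, with $\xi_0=\eta_0=0$, define a polyhedron $Q$ by imposing, for $j=1,\dots,r$,

$$\eta_j-2a\xi_j+a^2\ge\eta_{j-1}+\mu_j|\xi_j-a-\xi_{j-1}|\qquad(a\in\Gamma_j), \tag{7}$$

$$\eta_j\ge(c+c')\xi_j-cc'\qquad((c,c')\text{ a gap of level }j). \tag{8}$$

These amount to $r(3q+1)$ linear inequalities. Call a vector a *strict direction* if it satisfies the homogeneous parts of all of them strictly. With $\sigma=3\mu_r$, introduce the independent linear forms

$$X=\xi_r,\qquad U=\eta_r,\qquad Z=\eta_r+\sigma\xi_{r-1}.$$

**LEMMA 6.1.**

(a) *On $Q$, every coordinate has modulus at most $U$.*

(b) *The points of $Q$ with $0\le X\le R_r$ and $U\le X^2$ are exactly the $\pi(t)$, $t\in T$.*

(c) *There is a strict direction with $X=Z=0$ and $U>0$.*

(d) *The slopes of $\zeta(t)=Z(\pi(t))$ between consecutive points of $T$ are strictly increasing.*

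*Proof.* (a) Taking $a=0$ in (7) gives $\eta_j\ge\eta_{j-1}+|\xi_j-\xi_{j-1}|$. Hence $|\xi_j|\le\eta_j\le\eta_r$.

(b) The point $\pi(t)$ satisfies (8) because $t_j$ lies in no gap of level $j$. With $e=a_j-a$, condition (7) reads $e^2+2et_{j-1}\ge\mu_j|e|$. It holds because $e=0$ or $|e|\ge4\mu_j$.

Conversely, we prove the following by induction on $j$. If a point of $Q$ has $-R_j-1<\xi_j<2R_j+1$ and $\eta_j\le\xi_j^2$, then its first $j$ pairs of coordinates agree with those of some $\pi(t)$.

For $j=0$ there is nothing to prove. For $j\ge1$, (8) shows that $\xi_j$ lies in no gap. So $e=\xi_j-a\in[0,R_{j-1}]$ for some $a\in\Gamma_j$. By (7) and the inequality $e^2\le\xi_{j-1}^2+2e|e-\xi_{j-1}|$,

$$0\le\eta_{j-1}\le e^2-\mu_j|e-\xi_{j-1}|\le\xi_{j-1}^2-|e-\xi_{j-1}| .$$

In particular $|e-\xi_{j-1}|<R_{j-1}+1$, and the induction hypothesis applies. It gives $\eta_{j-1}=\xi_{j-1}^2$, whence $e=\xi_{j-1}$. Now (7) gives $\eta_j\ge\xi_j^2$, which completes the step.

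(c) Take $\xi_{r-1}=-1$ and all other $\xi_j=0$. Take $\eta_j=j/r$ for $j\le r-2$, $\eta_{r-1}=\mu_r$ and $\eta_r=3\mu_r$. For $j\le r-2$ the strict inequalities are immediate. For $j=r-1$ they are

$$\mu_r+2a>\eta_{r-2}+\mu_{r-1},\qquad\mu_r+c+c'>0.$$

These hold since $\mu_r\ge\mu_{r-1}+2$ and $c+c'\ge-R_{r-1}-1$. For $j=r$ they are $3\mu_r>2\mu_r$ and $3\mu_r>0$.

(d) We have $\zeta(t)=t^2+\sigma t_{r-1}$. Put $R=R_{r-1}$ and $h=4\mu_r=\sigma+2R+1$. Within a block $[a,a+R]$, $a\in\Gamma_r$, the slope between consecutive points $t,t'$ is $t+t'+\sigma$. These slopes increase and lie in $(2a+\sigma,\,2a+2R+\sigma)$.

The slope from $a+R$ to $a+h$ is $2a+h+R-\sigma R/(h-R)$. It lies in $(2a+h,\,2a+h+R)$, hence strictly between the slopes of the two adjacent blocks. □

**LEMMA 6.2.** *Suppose that polytopes $P_k$, each given by $\nu$ inequalities, converge in the Hausdorff metric to a polytope $P_0$ with nonempty interior. Then $P_0$ has at most $\nu$ facets.*

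*Proof.* Take the inequalities to be supporting, with unit normals, and pass to a limiting system. It is valid on $P_0$, and strict at an interior point $x^0$. If $x$ satisfies this system, every point of $[x^0,x)$ satisfies it strictly. Such a point lies in infinitely many $P_k$, hence in $P_0$. Therefore $x\in P_0$. □

*Proof of Theorem 6.1.* Let first $n=2r$. We work in the $n$-dimensional affine space

$$L=\Big\{(u_1,v_1,\dots,u_r,v_r,z):\ \sum_is_i=1\Big\},\qquad s_i=u_i+v_i .$$

Strict directions form an open convex cone. By Lemma 6.1(c), the subspace $X=Z=0$ therefore has a basis of $2r-2$ strict directions with $U=1$. For each $i$, label this basis as $d_{ij},d'_{ij}$ ($j\ne i$). Complete it by vectors $e,e'$ on which $(X,Z,U)$ equals $(1,0,0)$ and $(0,1,0)$ respectively. Define affine bijections $\Phi_i:L\to R^{2r}$ by

$$\Phi_i(x)=R_rv_i\,e+z\,e'+\delta^{-1}\sum_{j\ne i}(u_jd_{ij}+v_jd'_{ij}).$$

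At $\Phi_i(x)$ we have $X=R_rv_i$, $Z=z$ and $U=(1-s_i)/\delta$.

Let $M\ge R_r^2$ bound the moduli of the coordinates of all $\pi(t)$ in this basis. Put

$$C_\delta=\{x\in L:\ |z|\le M,\ \text{ and }\ \Phi_i(x)\in Q,\ u_i,v_i\ge-M\delta\ \text{ for all }i\},$$

$$g(x)=R_r^2\sum_iv_i^2+\delta z^2+\sqrt\delta-\frac{1-\sum_is_i^2}{2\delta},\qquad G_\delta=\{x\in L:g(x)<0\}.$$

For small $\delta$ the polytopes $C_\delta$ are uniformly bounded and have the stated number of inequalities. The set $G_\delta$ is a nonempty open ellipsoid, since $g$ is a strictly convex quadratic that is negative when all $s_i=1/r$ and $v=0$, $z=0$.

Let $w_{i,t}$ be the point with $u_i=1-t/R_r$, $v_i=t/R_r$, $z=\zeta(t)$, and all other coordinates zero. We show that $D_\delta=C_\delta\setminus G_\delta$ converges to $\{w_{i,t}:1\le i\le r,\ t\in T\}$ as $\delta\to0$.

First, let $x=\Phi_i^{-1}(\pi(t))$. Then $x=w_{i,t}+O(\delta)$ and $1-s_i=\delta t^2$. The bounds on $u,v,z$ hold by the choice of $M$. For $j\ne i$,

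$$\Phi_j(x)=\delta^{-1}\big((1-t/R_r)d_{ji}+(t/R_r)d'_{ji}\big)+O(1).$$

This lies in $Q$ for small $\delta$, because the vector in brackets is a strict direction. Finally $g(x)=\sqrt\delta+O(\delta)>0$. Thus $x\in D_\delta$.

Second, let points $x\in D_\delta$ converge to $\bar x$ along a sequence $\delta\to0$. From $g\ge0$ we get $1-\sum_js_j^2\le O(\delta)$. The limits of the $s_j$ are nonnegative and sum to $1$, so some $s_i$ tends to $1$. Put $\theta=1-s_i$. By Lemma 6.1(a), $\theta\ge0$ and $\Phi_i(x)=O(\theta/\delta)$. Hence $u_j,v_j=O(\theta)$ for $j\ne i$, and $1-\sum_js_j^2=2\theta+O(\theta^2)$. The inequality $g\ge0$ becomes

$$(1+O(\theta))\,U(\Phi_i(x))\le X(\Phi_i(x))^2+o(1).$$

So $U(\Phi_i(x))$ is bounded, and therefore so is $\Phi_i(x)$. Any cluster point of $\Phi_i(x)$ lies in $Q$ and satisfies $0\le X\le R_r$ and $U\le X^2$. By Lemma 6.1(b) it equals some $\pi(t)$. Hence $\bar x=w_{i,t}$.

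It follows that $\mathrm{co}\,D_\delta$ converges to $P_0=\mathrm{co}\{w_{i,t}\}$. For each $i$ choose two consecutive points of $T$, and let $\ell_i$ be the affine function interpolating $\zeta$ at them. By Lemma 6.1(d), the inequality

$$z\ge\sum_i\big(\ell_i(0)u_i+\ell_i(R_r)v_i\big)$$

is valid on $P_0$. It is tight at the $2r$ chosen points $w_{i,t}$, which are affinely independent, and strict at the others. So $P_0$ has dimension $n$ and at least $(q^r-1)^r$ facets. By Lemma 6.2, the same is true of $\mathrm{co}\,D_\delta$ for small $\delta$. An affine change of variables makes $G_\delta$ a Euclidean ball.

For $n=2r+1$, take $C\times[0,1]$ and the ball of $R^n$ with the same centre and radius. The previous convex hull is a facet of the new one, so the number of facets does not decrease.

Finally, write $\mathrm{co}\,D=\{x:h_l(x)\le0\text{ for all }l\}$ and take $f=-\max\{0,\max_lh_l\}$. The only polyhedron satisfying (2) is $\mathrm{co}\,D$. □

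The theorem has a consequence outside optimization. The medial axis of a union of $m$ balls in $R^3$ is described through the Voronoi diagram of the $O(m^2)$ vertices of the union [2], which leads to the bound $O(m^4)$ on its size. We know of no published example attaining this order. The centres of the inscribed balls in the following statement are vertices of the medial axis.

**COROLLARY 6.1.** *For $q\ge2$ and $m=12q+10$ there is a union $\Omega$ of at most $m$ open balls in $R^3$ which contains at least $(q^2-1)^2-m$ open balls, each touching $\partial\Omega$ at four affinely independent points.*

*Proof.* Assume that this number is positive. Take $n=4$ above and let $\Sigma=\partial G$. A facet inequality of $\mathrm{co}\,D$ that is valid on $C$ defines a facet of $C$. So at least $(q^2-1)^2-m$ facet inequalities $h\le0$ are not valid on $C$.

For such an $h$, every point of $D$ with $h=0$ lies on $\Sigma$. Otherwise it would be a local, hence global, maximizer of $h$ over $C$. Thus the cap $\{x\in\Sigma:h(x)>0\}$ misses $C$, and its boundary contains four affinely independent points of $C$.

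The polytope $C$ has nonempty interior and meets $G$. By construction it also contains points outside the closure of $G$. Choose $o\in\Sigma\cap\mathrm{int}\,C$. Near $o$, the set $D$ coincides with the complement of $G$, so it lies in no halfspace having $o$ on its boundary. Hence $h(o)<0$.

Project $\Sigma$ stereographically from $o$. The set $\Sigma\setminus C$ is a union of at most $m$ open caps whose closures miss $o$, so its image $\Omega$ is a union of at most $m$ open balls. The caps $\{h>0\}$ become distinct open balls contained in $\Omega$. The four points on the boundary of each cap lie on no circle. Their images therefore are affinely independent, and they belong to $\partial\Omega$. □

**Remark 6.1.** We have not determined whether the order $m^{r^2}$ can be attained with $G$ a ball and $f=f_1$ simultaneously.
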